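\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\N}{\mathcal N}
\newcommand{\M}{\mathcal M}
\newcommand{\PP}{\mathcal P}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\y}{\mathbf y}
\newcommand{\eps}{\varepsilon}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Mar}{\operatorname{Mar}}
\newcommand{\rank}{\operatorname{rank}}

\title{A Deterministic $(2\sqrt3-3-\eps)$-Approximation for Non-monotone Submodular Maximization over a Matroid\\ with Nearly Linearly Many Value Queries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study deterministic algorithms for maximizing a non-negative, non-monotone submodular function under a matroid constraint. We give an algorithm with approximation ratio $2\sqrt3-3-\eps>0.464-\eps$ that makes $O_\eps(n\log n)$ value queries and $O_\eps(n^4\log^3n)$ independence queries on a ground set of size $n$. This improves both the ratio $0.385-\eps$ and the query bound $O_\eps(n^5)$ of Chen, Gao, Lin, Sun and Zhang. The optimal threshold of the problem exceeds $2\sqrt3-3$ by less than $0.0064$. The known algorithms that approach that threshold use $n^{O_\eps(1)}$ value queries if deterministic and $O_\eps(n^5\log^2n)$ if randomized.
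\end{abstract}

\section{Introduction}
A function $f:2^\N\to\mathbb R_{\ge0}$ is \emph{submodular} if
\[
f(A\cup\{u\})-f(A)\ge f(B\cup\{u\})-f(B)\qquad\text{whenever }A\subseteq B\subseteq\N,\ u\notin B .
\]
Cut functions and coverage functions are examples. Maximizing such a function over the independent sets of a matroid is a basic problem in approximation algorithms.

Without monotonicity, most progress has come from randomized algorithms for the multilinear relaxation. The ratio rose from $1/e$ \cite{FNS} to $0.385$ \cite{BF19} and $0.401$ \cite{BF24}. Aggarwal and Lu \cite{AL} then obtained $4/9$, and Aggarwal and Du \cite{AD} obtained $2\sqrt3-3$, by reductions to online linear optimization. In the other direction, polynomially many queries cannot beat $8/17$ \cite{FK}, or even $0.47044$ \cite{AL}. Chen, Gao, Lin, Sun and Zhang \cite{CGL27} characterized the optimal threshold as an infimum $\chi\in[2\sqrt3-3,\,0.47044]$.

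Deterministic algorithms follow two lines. The first uses the \emph{extended multilinear extension} (EME) of Buchbinder and Feldman \cite{BF25}, in which a constant number of sets are sampled as wholes, so that expectations can be computed exactly. This line gave $1/e-\eps$ \cite{BF25}, then $0.385-\eps$ with $O_\eps(n^5)$ queries \cite[Theorem~1]{CGL26}, and then $0.401$ \cite{CLSZ}. The second line imitates independent sampling of the elements on a sample space built from nearly orthogonal vectors \cite{AUV}. It reaches $\chi-\eps$, but with $n^{O_\eps(1)}$ queries \cite[Theorem~4]{CGL27}. This leaves the following question.

\emph{How close to the optimal threshold can a deterministic algorithm get with nearly linearly many value queries?}

\paragraph{Our Contribution.}
We show that it can get within $0.0064$, using only sample spaces of constant size.

\begin{theorem}\label{main}
For every $\eps>0$, non-negative submodular function $f$ and matroid $\M$ on $n$ elements, the deterministic Algorithm~\ref{alg:main} returns an independent set $S$ with
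\[
f(S)\ge\bigl(2\sqrt3-3-O(\eps)\bigr)f(\OPT).
\]
It makes $O_\eps(n\log n)$ value queries and $O_\eps(n^4\log^3n)$ independence queries.
\end{theorem}

The constant $2\sqrt3-3$ is the largest explicit ratio we know of for this problem, even for randomized algorithms. What is new is attaining it deterministically with nearly linearly many value queries. We do not claim the ratio $\chi$, and the constants that depend on $\eps$ are very large.

\begin{table}[h]
\centering
\caption{Algorithms for non-monotone submodular maximization over a matroid of rank $r$.}
\begin{tabular}{lllll}
\hline
Type&Ratio&Value queries&All queries&Reference\\ \hline
Random&$0.464-\eps$&polynomial&polynomial&\cite{AD}\\
&$\chi-\eps$&$O_\eps(n^5\log^2n)$&$O_\eps(n^{14}\log^6n)$&\cite{CGL27}\\ \hline
Deterministic&$0.305-\eps$&$O_\eps(nr)$&$O_\eps(nr)$&\cite{CNPK}\\
&$0.385-\eps$&$O_\eps(n^2)$&$O_\eps(n^5)$&\cite{CGL26}\\
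&$0.401$&polynomial&polynomial&\cite{CLSZ}\\
&$\chi-\eps$&$n^{O_\eps(1)}$&$n^{O_\eps(1)}$&\cite{CGL27}\\
&$0.464-\eps$&$O_\eps(n\log n)$&$O_\eps(n^4\log^3n)$&Theorem~\ref{main}\\ \hline
\end{tabular}
\end{table}

The inequality of \cite{AD} concerns the multilinear extension, which our algorithm never estimates. We prove an inequality with the same constant directly for the EME. From \cite{AD}, which builds on \cite{AL}, we take the division into small and large coordinates, the map $t/(t+\sqrt3/2)$, and the order of the large coordinates. We also take the lower and upper chains, the averaging over time, and the greedy bound at the top of the upper chain. Our path for the small coordinates and our weights are different. The proof in \cite{AD} includes sign conditions verified in exact arithmetic, whereas ours can be checked by hand.

The inequality is useful only if $f$ is nearly modular inside each sampled set. We enforce this by repeated splitting, with an energy increment argument like those in regularity lemmas. As in \cite{CGL27}, we separate dense from sparse coordinates, omit an intermediate range, treat the sparse elements in a residual matroid, and use marginals along chains as linear bounds. An entropy regularizer then needs only $O_\eps(\log n)$ rounds. Finally, we round an EME vector with $O_\eps(n)$ value queries.

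\paragraph{Organization.}
Section~2 gives notation and tools. Section~3 presents the algorithm: Section~3.1 bounds the marginals, Section~3.2 proves the inequality, Section~3.3 computes a direction from it, Section~3.4 does the rounding, and Section~3.5 proves Theorem~\ref{main}. Section~4 lists open problems.

\section{Preliminary}
We access $f$ through a value oracle and $\M$ through an independence oracle. Arithmetic, including logarithms, has unit cost. We assume that $\M$ has no loops and that $n\ge2$, and $\OPT$ denotes an optimal independent set. We write $f(A\mid S)=f(A\cup S)-f(S)$, $a^+=\max\{a,0\}$, and $v(S)=\sum_{u\in S}v_u$ for a vector $v$. The ground set has a fixed order $<$. An $O(\cdot)$ without a subscript hides an absolute constant.

\paragraph{Matroid Polytope.}
Let $\PP$ be the convex hull of the indicator vectors of the independent sets, and let $Q$ be a positive integer. We use two standard facts \cite{Sch}. First, the integer points of $Q\PP$ are the sums of $Q$ such indicator vectors. Second, if $z$ is an integer point of $Q\PP$ and $S\subseteq\N$, then $\{Y\subseteq S:z+\one_Y\in Q\PP\}$ is a matroid, and its polytope is $\{y\in[0,1]^S:z+y\in Q\PP\}$.

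\begin{lemma}[Matroid partition \cite{Edm}]\label{partition}
Suppose independent sets $I_1,\dots,I_Q$ with $z=\sum_k\one_{I_k}$ are given. With $O(nQ+n^2)$ independence queries, one can decide whether $z+\one_{\{u\}}\in Q\PP$ and, if so, decompose this vector.
\end{lemma}
\begin{proof}
Edmonds' algorithm runs a breadth-first search from $u$. From an element $v$ it moves to the elements of the circuit of $I_k+v$, for each $I_k\not\ni v$, and it augments if some such $I_k+v$ is independent. Two queries suffice to test $I_k+v$ and whether its circuit consists of reached elements only. If it does not, we find the circuit with $n$ queries and reach a new element. This happens at most $n$ times.
\end{proof}

\paragraph{Extended Multilinear Extension.}
We need the EME of \cite{BF25} only for disjoint sets. A \emph{block vector} $\y$ is a family of disjoint sets $B\subseteq\N$, called blocks, with probabilities $y_B$. The random set $R=R(\y)$ includes each block independently with probability $y_B$. We write $F(\y)=\E f(R)$, and $\Mar(\y)$ for the vector $(\Pr[u\in R])_u$. With $k$ blocks, $F(\y)$ takes $2^k$ queries. For $u\in B$ and $C\subseteq B$, put $R_B=R\setminus B$ and
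\begin{gather*}
\partial_BF=\E f(B\mid R_B),\qquad c_u=\E f(u\mid R_B\cup\{v\in B:v<u\}),\\
\Psi_B(C)=\E\bigl[f(C\mid R_B)+f(B\setminus C\mid R_B)-f(B\mid R_B)\bigr].
\end{gather*}

\begin{lemma}\label{blocks}
(a) $\Psi_B$ is non-negative and submodular. Splitting $B$ into blocks $C$ and $B\setminus C$, each of probability $y_B$, increases $F$ by $y_B(1-y_B)\Psi_B(C)$.

(b) $c(B)=\partial_BF$, and $c(C)\le\E f(C\mid R_B)\le c(C)+\Psi_B(C)$.
\end{lemma}
\begin{proof}
The first claim follows from the submodularity of $f$, and the second by expanding the expectation. In (b), the identity telescopes and the left inequality is submodularity. The left inequality for $B\setminus C$ gives the right inequality for $C$.
\end{proof}

\paragraph{Sampling.}
The expectation of a submodular function on a random set is at least its Lov\'asz extension at the vector of marginals (see \cite[Section~2]{CGL26}). Keeping only the thresholds between $b$ and $a$ gives the following.

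\begin{lemma}\label{sample}
If a random set $X$ contains each element of $S$ with probability at least $a$, and each other element with probability at most $b$, then $\E f(X)\ge(a-b)f(S)$.
\end{lemma}

\section{Matroid Constraints}
The algorithm first replaces $f$ by a function $\hat f$ whose marginals are bounded by a vector $\mu$. It then runs online linear optimization over $\PP$. For each point $x^i$, the procedure \textsc{Direction} returns a feasible block vector $\y^i$ and a vector $g^i$. If $\y^i$ has low value, then $g^i$ points from $x^i$ towards $\OPT$.

\begin{algorithm}[H]
\caption{\textsc{Main}$(\M,f,\eps)$}\label{alg:main}
$K\gets\max\{10,\lceil1/\eps\rceil\}$, $\delta\gets K^{-2}$; compute $\hat f$ and $\mu$ by Lemma~\ref{smooth}\;
$T\gets\lceil\Lambda^2(1+\ln n)/\delta^2\rceil$, with $\Lambda=\Lambda(\delta)$ from Theorem~\ref{direction}\;
\For{$i=1$ \KwTo $T$}{
$x^i\gets$ an approximate maximizer over $\PP$ of $\sum_{j<i}\langle g^j,x\rangle-\frac{\Lambda^2}{\delta}\sum_u\mu_ux_u\ln x_u$\;
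$(\y^i,g^i)\gets\textsc{Direction}(\hat f,x^i)$\;}
Round the best $\y^i$ to an independent set $S$ by Theorem~\ref{rounding}\;
\Return the set obtained from $S$ by Lemma~\ref{smooth}(c)\;
\end{algorithm}

\subsection{Bounding the Marginals}
We use the split algorithm of \cite{BF25}, with decreasing thresholds as in \cite{BV}. Each element $u$ has a finite set $\Theta_u$ of positive thresholds.

\begin{algorithm}[H]
\caption{\textsc{Split}$(\M',G,L,\Theta)$}
$T_1,\dots,T_L\gets\emptyset$\;
\For{\rm all pairs $(u,\theta)$ with $\theta\in\Theta_u$, in non-increasing order of $\theta$}{
\If{\rm $u\notin\bigcup_jT_j$, $\bigcup_jT_j+u$ is independent in $\M'$, and $G(u\mid T_j)\ge\theta$ for some $j$}{add $u$ to one such $T_j$\;}}
\Return $T_1,\dots,T_L$\;
\end{algorithm}

\begin{lemma}\label{split}
Let $G$ be submodular. For the output of \textsc{Split}, let $r_u=\max_jG(u\mid T_j)^+$, and let $\bar r_u$ be the largest member of $\Theta_u\cup\{0\}$ that is at most $r_u$. Then $\sum_jG(T_j\mid\emptyset)\ge\langle\bar r,y\rangle$ for every $y$ in the polytope of $\M'$.
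\end{lemma}
\begin{proof}
Fix $\theta>0$, and let $X_\theta$ be the set of elements added at thresholds at least $\theta$. Suppose $\bar r_u\ge\theta$. When $(u,\bar r_u)$ was examined, either $u$ had been added already or, by submodularity, it passed the test on marginals. In both cases $X_\theta$ spans $u$. Hence $|X_\theta|\ge y(\{u:\bar r_u\ge\theta\})$, and we integrate over $\theta$.
\end{proof}

\begin{lemma}\label{smooth}
With $O_K(n\log n)$ queries, one can compute a positive vector $\mu$ and a non-negative submodular function $\hat f$, whose evaluation takes $K$ queries, such that:
\begin{enumerate}
\item[(a)] $\hat f(u\mid S)\le\mu_u$ for all $u$ and $S$, and $M:=\hat f(\emptyset)+\max_{y\in\PP}\langle\mu,y\rangle\le(2K+3)f(\OPT)$;
\item[(b)] $\hat f(\OPT)\ge(1-1/K)f(\OPT)$;
\item[(c)] from any independent set $S$, $O(Kn)$ queries find an independent set $S'$ with $f(S')\ge\hat f(S)-f(\OPT)/K$.
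\end{enumerate}
\end{lemma}
\begin{proof}
Let $d=\max_uf(u\mid\emptyset)\le f(\OPT)$. We may assume $d>0$, since otherwise $\emptyset$ is optimal and we return it. Run \textsc{Split}$(\M,f,K,\Theta)$ with $\Theta_u=\{d2^{-i}:0\le i\le\lceil\log_2n\rceil\}$. Call the output $A_1,\dots,A_K$ and its union $A$. Put
\[
\hat f(S)=\frac1K\sum_jf(S\cup A_j),\qquad\mu_u=r_u+d/n\le2\bar r_u+2d/n .
\]
As $f(A_j)\le f(\OPT)$, part (a) follows from submodularity and Lemma~\ref{split}. Part (b) follows from Lemma~\ref{sample}.

For (c), let $v_u=f(u\mid\{u'\in S:u'<u\})^+$ for $u\in S$. By submodularity, $v(S)\le f(\{u:v_u>0\})\le f(\OPT)$. Extend each $A_j$ greedily to an independent set $S'_j$, scanning $S$ by non-increasing $v_u$. Let $Z_j$ be the set of rejected elements, so that $f(S'_j)\ge f(S\cup A_j)-v(Z_j)$. Each prefix $X$ of the scan satisfies
\[
\sum_j|Z_j\cap X|=\sum_j\bigl(|A_j\setminus X|-\rank(A_j\mid X)\bigr)\le|A\setminus X|-\rank(A\mid X)\le|X|,
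\]
where the last step uses $\rank(A\cup X)\ge|A|$. Hence $\sum_jv(Z_j)\le v(S)$, and the best $S'_j$ satisfies (c).
\end{proof}

In Sections 3.2--3.4 we write $f$ for $\hat f$. Thus $f(A\mid S)\le\mu(A)$ for all $A$ and $S$.

\subsection{A Comparison Inequality for Blocks}
Put
\[
\lambda=\frac{\sqrt3}2,\qquad s=1-\lambda,\qquad\Gamma=1+\lambda+\frac1{4\lambda}=1+\frac1\lambda=\frac1{2\sqrt3-3}.
\]
Note that $\Gamma s=1/(4\lambda)$. Fix an integer $\ell\ge1/\delta\ge100$.

\paragraph{Configurations.}
A \emph{configuration} is a family of disjoint blocks of two kinds. A \emph{sparse} block has a weight $\pi_B\in[0,1/\ell]$. A \emph{dense} block has a level $t_B\in\{1/\ell,2/\ell,\dots,1\}$. A level $t$ and its blocks are \emph{large} if $t>s$, and \emph{small} otherwise. Define $\phi=\phi(t)$ by
\[
\frac{\phi}{1-\phi}=\begin{cases}t/\lambda&\text{if }t>s,\\ t+\frac45t^2&\text{if }t\le s.\end{cases}
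\]
In both cases $\phi(t)\le t$.

List the large levels as $t_1,t_2,\dots$ in non-increasing order of $q_j=\max\{t_j,1-t_j\}$. Start with $\theta_j=\delta$ for all $j$, and raise $\theta_1,\theta_2,\dots$ to $1$, one after another, at unit speed. The \emph{lower path} $Y^-$ gives level $t_j$ the probability $\theta_j\phi(t_j)$. The \emph{upper path} $Y^+$ gives it the probability $1-\theta_j(1-\phi(t_j))$. Let $Y^\bot$ and $Y^\top$ be their starting points, and $Y^*$ their common end point. For $q\in[1/2,1]$, let $Y_q$ be the point of the upper path with $\theta_j=1$ if $q_j>q$ and $\theta_j=\delta$ otherwise.

A \emph{context} is a pair $\xi=(p,Y)$, where $p\in[0,1]$ and $Y$ lies on one of the two paths. It defines a block vector. Large blocks take their probabilities from $Y$. A small block of level $t$ and a sparse block $B$ take, respectively,
\[
z_t(p)=(1-\phi(t))\bigl(\tfrac45t^2+pt\bigr)\qquad\text{and}\qquad\sigma(p)\pi_B,\quad\text{where }\sigma(p)=\delta+(1-\delta)p .
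\]
We denote the value of this block vector by $F(\xi)=F_p(Y)$. The candidate solution is the context $(1,Y^*)$, in which every dense block has probability $\phi(t_B)$.

\paragraph{Weights.}
Define the polynomials
\begin{align*}
\gamma&=\tfrac1{40}p(1-p)(5+5p-3p^2),\qquad\Delta=\tfrac1{100}p(1-p)(9-8p),\\
W&=1-p+\Delta+\gamma-\gamma'=0.875-0.785p+0.43p^2-0.42p^3+0.075p^4,\\
\rho_0&=-W'-\lambda W,\qquad\tilde\rho=\rho_0-\gamma''+\gamma'=1-\Delta'-\lambda W .
\end{align*}
On $[0,1]$ we have $\gamma\ge0$ and $\gamma''\le0$. Also $\gamma'(0)=1/8$ and $\gamma'(1)=-W(1)=-0.175$.

Let $w$ be the measure on $[0,1]$ with density $-W'$ and with atoms $1/8$ at $0$ and $W(1)$ at $1$. Its mass is one. Let $\rho$ have the same atoms and density $\rho_0$, so that $dw=\lambda W\,dp+d\rho$.

\begin{lemma}\label{numbers}
The following hold on $[0,1]$.
\begin{enumerate}
\item[(a)] $\rho_0>0$, $W>0$, and $\tilde\rho/W$ is non-decreasing.
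\item[(b)] $I(p)=\int_0^pW$ and $E(p)=\int_0^p(W-\tilde\rho)$ satisfy $(E^+)^2\le4(1+\lambda)\Delta I$.
\item[(c)] For $v=w+\rho/\lambda$, we have $V_0:=\int(1-p)\,dv\in[0.676,0.677]$ and $\int p\,dv\ge0.942$. Moreover, $\frac1\lambda\int_{(0,1]}(1+s(1-p))\,d\rho\le0.484$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) To five decimals, the coefficients of $\rho_0$ are $0.02723$, $-0.18017$, $0.88761$, $0.06373$ and $-0.06495$. So $\rho_0\ge0.027-0.19p+0.88p^2>0$. Hence $We^{\lambda p}$ decreases to a positive value, and $W>0$. The derivative of $\tilde\rho/W$ has the sign of
\[
-\Delta''W-(1-\Delta')W'\ge W\bigl(\lambda(1-\Delta')-\Delta''\bigr).
\]
This is positive because $\Delta'\le0.09$ and $\Delta''\le0.14$.

(b) We have $E=(1+\lambda)I-p+\Delta$. With coefficients to five decimals,
\[
E=p(1-p)(0.72277-0.17964p+0.16782p^2-0.02811p^3)-0.00012p^5 .
\]
Thus $E\le p(1-p)\bigl(0.723-0.17p(1-p)\bigr)$. Since $p(1-p)\le1/4$,
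\[
(E^+)^2\le p^2(1-p)^2\bigl(0.523-0.238p(1-p)\bigr).
\]
From $I\ge p(0.875-0.3925p)$ we get
\[
4(1+\lambda)\Delta I\ge p^2(1-p)(0.5877-0.7862p+0.2343p^2).
\]
The difference of the two bounds is $p^2(1-p)$ times
\[
0.0647-0.0252p-0.0037p^2-0.238p^2(1-p),
\]
which is positive because $p^2(1-p)\le4/27$.

(c) Integration gives $\int p\,dw=I(1)=0.53583\ldots$, $\rho((0,1])=0.41095\ldots$ and $\int_{(0,1]}(1-p)\,d\rho=0.05857\ldots$. The three quantities are therefore $0.6761\ldots$, $0.9427\ldots$ and $0.4835\ldots$.
\end{proof}

For a function $X$ of the probabilities of the large levels, let
\[
\langle X\rangle=\Bigl(1+\frac1{2\lambda}\Bigr)X(Y^*)+\frac1\lambda\int_{1/2}^1X(Y_q)\,dq .
\]
Define a non-negative measure $\nu$ on contexts by
\[
\int X\,d\nu=\int_0^1\Bigl[\lambda W\,X_p(Y^\bot)+(\rho_0-\gamma'')\langle X_p\rangle\Bigr]dp .
\]
Its mass is $\lambda I(1)+\Gamma\rho([0,1])<2$. Let $\omega$ be the sum of three measures: $\nu$, a unit atom at $(0,Y^\bot)$, and the product of $w$ with the time measure on each of the two paths. Its mass is at most $3\ell$.

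\paragraph{Defects.}
Let $O$ be a set disjoint from the sparse blocks. Let $O_0$ be its part outside all blocks, and $O_1$ its part outside the large blocks. For dense $B$, define the \emph{defects}
\begin{align*}
e_B(\xi)&=\E f(B\cap O\mid R_B(\xi))-t_B\,\partial_BF(\xi),\\
e_{\rm sp}&=\int\Bigl[\E f(O_0\mid R(\xi))-(1-\delta)\sum_{B'\text{ sparse}}\pi_{B'}\,\partial_{B'}F(\xi)\Bigr]d\nu,\\
e_{\rm top}&=\lambda F_1(Y^\top)-\E f\bigl(R(1,Y^\top)\cup O_1\bigr).
\end{align*}
Section~3.3 will bound them by linear functions of $\one_O$.

\begin{theorem}\label{comparison}
There are explicit measures $0\le\omega_B\le\omega$, depending only on $t_B$, $\ell$ and $\delta$, such that every $O$ as above satisfies
\[
(1-2\delta)f(O)\le\Gamma F_1(Y^*)+\sum_{B\text{ dense}}\int e_B\,d\omega_B+e_{\rm sp}+0.56\,e_{\rm top}.
\]
\end{theorem}
\begin{proof}
Give each block two variables $1\ge a_B\ge b_B\ge0$. Independently of the other blocks, it contributes $B$ with probability $b_B$, contributes $B\cap O$ with probability $a_B-b_B$, and otherwise contributes nothing. The expected value of $f$ is affine in $(a_B,b_B)$. If $X$ is the contribution of the other blocks, its partial derivatives are
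\[
\partial_{a_B}=\E f(B\cap O\mid X),\qquad\partial_{b_B}=\E f(B\setminus O\mid X\cup(B\cap O)).
\]
By submodularity, no partial derivative increases when a variable is raised or when $O_0$ is added to the random set. In particular, the expectation is concave along non-negative directions. A context has $a=b$, and there a dense block satisfies
\begin{equation}\label{balance}
\partial_{a_B}=t_B\,\partial_BF+e_B,\qquad\partial_{b_B}=(1-t_B)\,\partial_BF-e_B .
\end{equation}

We extend $F_p(Y)$ to arbitrary variables $Y$ of the large blocks. Let $U_p(Y)$ be the value obtained from $F_p(Y)$ by adding $O_0$ and raising $a_B$ by $1-\phi(t_B)$ on every small block. Put $m_p=U_p-F_p$. Primes denote derivatives in $p$. Then $F_p$ and $U_p$ are concave in $p$, while $m_p$ and $F_p'$ are non-increasing in $Y$. We abbreviate
\[
k(p)=F_p(Y^*),\quad k_q(p)=F_p(Y_q),\quad h(p)=F_p(Y^\bot),\quad H(p)=F_p(Y^\top).
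\]
The symbol $\preceq$ denotes an inequality from whose right side defect terms have been omitted. We collect them at the end.

\smallskip\noindent\emph{Step 1: the large blocks.}
Let $C$ take its $a$-variables from $Y^+$ and its $b$-variables from $Y^-$. Then $Y^-\le C\le Y^+$, and $C$ moves from a point $C^0$ to $Y^*$. Consider the time when $\theta=\theta_j$ rises, and write $t=t_j$. For $X\in\{F_p,U_p\}$, summing over the blocks of level $t$,
\[
-\frac{dX(C)}{d\theta}\le\sum_B\Bigl[(1-\phi)\,\partial_{a_B}F_p(Y^-)-\phi\,\partial_{b_B}X(Y^+)\Bigr].
\]
For $X=F_p$, we use \eqref{balance} and $(1-\phi)t=\lambda\phi$. Up to defects, the right side equals
\[
\lambda\frac{dF_p(Y^-)}{d\theta}+\frac{t(1-t)}\lambda\,\frac{dF_p(Y^+)}{d\theta}.
\]
For $X=U_p$ there is the extra term $-\phi\sum_B\partial_{b_B}m_p(Y^+)$. All partial derivatives of $m_p$ are non-positive, so this term is at most $\frac{q_j}\lambda\,dm_p(Y^+)/d\theta$.

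Integrate along the paths, using $t_j(1-t_j)=\int_{q_j}^1(2q-1)\,dq$ and $q_j=\frac12+\int_{1/2}^{q_j}dq$. With
\[
V(p)=\Gamma k(p)-\lambda h(p)-\frac1\lambda\int_{1/2}^1(2q-1)k_q(p)\,dq,
\]
the two choices of $X$ give
\begin{align}
U_p(C^0)&\preceq V(p)+m_p(Y^\bot),\label{A}\\
U_p(C^0)&\preceq V(p)+\langle m_p\rangle-m_p(Y^\top)/\lambda.\label{B}
\end{align}
In \eqref{A} we also used $m_p(C^0)\le m_p(Y^\bot)$.

\smallskip\noindent\emph{Step 2: averaging over $p$.}
Since $\langle U_p\rangle$ is concave, $\int\gamma'\langle U_p\rangle'\,dp=-\int\gamma\langle U_p\rangle''\,dp\ge0$. Substitute $U_p=F_p+m_p$ and integrate the $m$-term by parts. The boundary terms are exactly the atoms of $\rho$, so
\begin{equation}\label{atoms}
\int\langle m_p\rangle\,d\rho\le\int_0^1\bigl[(\rho_0-\gamma'')\langle m_p\rangle+\gamma'\langle F_p'\rangle\bigr]dp .
\end{equation}
In any context, $m_p\le\E f(O_0\mid R)+\sum_{B\text{ small}}(1-\phi(t_B))\,\partial_{a_B}F_p$. As $z_t'=t(1-\phi(t))$ and $\sigma'=1-\delta$, equation \eqref{balance} and the definition of $e_{\rm sp}$ give
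\begin{equation}\label{mF}
\int m\,d\nu\preceq\int F'\,d\nu .
\end{equation}
Now integrate \eqref{A} against $\lambda W\,dp$ and \eqref{B} against $\rho$, and apply \eqref{atoms} and \eqref{mF}. Use $\int k\,dw=k(1)-\int(1-W)k'$, and $\int X\,dw=X(0)+\int WX'$ for $X=h$ and $X=k_q$. The terms in $h'$ cancel, and we obtain
\begin{equation}\label{averaged}
\int U_p(C^0)\,dw+\frac1\lambda\int m_p(Y^\top)\,d\rho\preceq\Gamma k(1)-\lambda h(0)-\frac1\lambda\int_{1/2}^1(2q-1)k_q(0)\,dq+\Sigma,
\end{equation}
where
\[
\Sigma=\int_0^1\Bigl[\Bigl(\bigl(1+\tfrac1{2\lambda}\bigr)\tilde\rho-\Gamma(1-W)\Bigr)k'+\frac1\lambda\int_{1/2}^1\bigl(\tilde\rho-(2q-1)W\bigr)k_q'\,dq\Bigr]dp .
\]

\smallskip\noindent\emph{Step 3: $\Sigma\le0$.}
If $k'$ and all $k_q'$ are replaced by $1$, the bracket becomes $\Gamma(\tilde\rho-1+\lambda W)=-\Gamma\Delta'$, whose integral is zero. We may therefore add a common constant to these functions and decompose them into superlevel sets. They are non-increasing in $p$, and $k_q'\le k'$. So it suffices to treat $k'=\one_{[0,p_0]}$ and $k_q'=\one_{[0,p_q]}$, with $p_q\le p_0$ and $p_0>0$.

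Let $D_q(p)=\int_0^p(\tilde\rho-(2q-1)W)=2(1-q)I(p)-E(p)$. By Lemma~\ref{numbers}(a), the integrand changes sign at most once, from negative to positive. Hence
\[
D_q(p_q)\le\max\{0,D_q(p_0)\}=D_q(p_0)+(-D_q(p_0))^+ .
\]
With all functions evaluated at $p_0$, Lemma~\ref{numbers}(b) and $\lambda\Gamma=1+\lambda$ give
\[
\Sigma\le-\Gamma\Delta+\frac1\lambda\int_{1/2}^1\bigl(E-2(1-q)I\bigr)^+dq\le-\Gamma\Delta+\frac{(E^+)^2}{4\lambda I}\le0 .
\]

\smallskip\noindent\emph{Step 4: comparison with $f(O)$.}
Let $J_p(Y)$ be $U_p(Y)$ with $a_B$ raised to $1$ on every small block. Let $J_*(Y)$ be the expected value when the large blocks follow $Y$ and the rest of the set is exactly $O_1$. Lemma~\ref{sample} gives $J_*(C^0)\ge(1-2\delta)f(O)$. Since $C^0\le Y^\top$,
\[
J_p(C^0)-J_*(C^0)\ge J_p(Y^\top)-J_*(Y^\top).
\]
Passing from $U_p$ to $J_p$ raises $a_B$ by $(1-p)t_B(1-\phi(t_B))$. For $Y\ge Y^\bot$, bound the derivatives by those in the context $(0,Y^\bot)$. By \eqref{balance},
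\begin{equation}\label{lowering}
J_p(Y)-U_p(Y)\preceq\tfrac54(1-p)\sum_{B\text{ small}}z_{t_B}(0)\,\partial_BF(0,Y^\bot)\le\tfrac54(1-p)h(0).
\end{equation}
The last step uses $f\ge0$ and concavity along the segment that scales the small probabilities to zero.

Apply \eqref{lowering} at $C^0$ and at $Y^\top$ in \eqref{averaged}. The terms in $h(0)$ can be dropped, because $\frac54V_0<\lambda$. From now on $J_p$ and $J_*$ are evaluated at $Y^\top$. We get
\begin{equation}\label{last}
(1-2\delta)f(O)\preceq\Gamma k(1)+\Bigl[J_*-\int J_p\,dv\Bigr]+\frac1\lambda\int H\,d\rho-\frac1\lambda\int_{1/2}^1(2q-1)k_q(0)\,dq .
\end{equation}

\smallskip\noindent\emph{Step 5: the last three terms of \eqref{last}.}
The function $z_t(p)$ increases with $t$, and $1/\ell\le z_s(0)$. So all small and sparse blocks have probability at most $z_s(p)$. Conditioning on the large blocks, Lemma~\ref{sample} gives $J_p\ge(1-z_s(p))J_*$. In particular, $J_0\ge0.9874J_*$ and $J_1\ge0.8708J_*$. The function $J_p$ is concave in $p$, and $0.676\cdot0.9874+0.382\cdot0.8708>1$. By Lemma~\ref{numbers}(c),
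\[
J_*-\int J_p\,dv\le J_*-0.676J_0-0.942J_1\le-0.56J_1=-0.56\lambda H(1)+0.56\,e_{\rm top}.
\]

The probabilities that define $H(p)$ stay in $[0,1]$ up to $p=1+1/s$. Thus $H$ is concave and non-negative on $[0,1+1/s]$, and $H(p)\le(1+s(1-p))H(1)$ for $p\le1$. By Lemma~\ref{numbers}(c),
\[
\frac1\lambda\int H\,d\rho\le\frac{H(0)}{8\lambda}+0.484H(1).
\]

Finally, draw $q\in[1/2,1]$ with density $4(2q-1)$, and obtain $R(0,Y_q)$ from $R(0,Y^\top)$ by removing large blocks at random. A present block of level $t$ is removed with probability at most
\[
(1-2t)^2(1-\phi(t))=\frac{\lambda(1-2t)^2}{t+\lambda}.
\]
This is convex in $t$, and it equals $1-4s$ at both $t=s$ and $t=1$. Conditioning on $R(0,Y^\top)$, Lemma~\ref{sample} gives
\[
\frac1\lambda\int_{1/2}^1(2q-1)k_q(0)\,dq\ge\frac s\lambda H(0).
\]
Since $s>1/8$ and $0.56\lambda>0.484$, the three terms sum to at most $0.56\,e_{\rm top}$.

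It remains to collect the omitted defects. Inequality \eqref{mF} contributes $e_{\rm sp}$ once. For a large block of level $t_j$, Step~1 gives $\omega_B=w\otimes d\theta_j$ on the stretch where $\theta_j$ rises, scaled by $1-\phi$ on the lower path and by $\phi$ on the upper path. For a small block, \eqref{mF} and \eqref{lowering} give $\omega_B=(1-\phi)\nu$ plus an atom of mass $V_0t_B(1-\phi)$ at $(0,Y^\bot)$. In both cases $\omega_B\le\omega$.
\end{proof}

\subsection{Computing a Direction}
We now build a configuration whose defects have linear upper bounds.

\begin{theorem}\label{direction}
There is $\Lambda=\Lambda(\delta)\ge1$ with the following property. Given $x\in\PP$, Algorithm~\ref{alg:direction} makes $O_\delta(n)$ value queries and $O_\delta(n^3)$ independence queries. It returns a block vector $\y$ and a vector $g$ such that:
\begin{enumerate}
\item[(a)] $\Mar(\y)\in\PP$, and $\y$ has $O_\delta(1)$ blocks, of total $\mu$-weight $O_\delta(M)$;
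\item[(b)] $|g_u|\le\Lambda\mu_u$ for all $u$;
\item[(c)] every independent set $O$ satisfies $f(O)/\Gamma\le F(\y)+\langle g,\one_O-x\rangle+O(\delta)M$.
\end{enumerate}
\end{theorem}

\paragraph{Choice of Scale.}
For an integer $\ell\ge1/\delta$, put
\[
\eta=\frac{\delta^3}{64\ell},\quad N=\Bigl\lceil\frac{20\ell}{\eta\delta^2}\Bigr\rceil,\quad\tau(\ell)=\frac\delta{N\ell},\quad\zeta=\frac1{2\ell^2},\quad\Lambda_0=\frac{24\ell^2N}{\zeta\delta}.
\]
In every context, each dense block has $y_B(1-y_B)\ge\zeta$.

Let $\ell_1=1/\delta$ and $\ell_{i+1}=\lceil1/(\delta\tau(\ell_i))\rceil$. The intervals $(\tau(\ell_i),1/(\delta\ell_i))$ are disjoint. Hence we can choose $\ell\in\{\ell_1,\dots,\ell_{1/\delta}\}$ so that the elements with $x_u$ in its interval have $\sum\mu_ux_u\le\delta M$.

An element is \emph{dense} if $x_u\ge1/(\delta\ell)$, and \emph{sparse} if $x_u\le\tau(\ell)$. Put $t_u=\lfloor\ell x_u\rfloor/\ell\ge(1-\delta)x_u$ for dense $u$, and $t_u=0$ otherwise. The sets $Y$ of sparse elements with $t+\one_Y/\ell\in\PP$ form a matroid $\M'$. Its polytope contains the restriction of $\ell x$ to the sparse elements, and its independent sets have $\mu(Y)\le\ell M$. A sparse element is \emph{unused} if it lies in no block.

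\paragraph{Refinement.}
For a dense block $B$ and $u\in B$, define
\[
\bar\Psi_B=\int\Psi_B\,d\omega,\qquad d_u=\int(\mu_u-c_u)\,d\omega\ge0,\qquad Z_B=\{u\in B:d_u>\Lambda_0\mu_u\}.
\]
The function $\bar\Psi_B$ is non-negative and submodular. So the deterministic double greedy algorithm \cite{BFNS} finds $C_B\subseteq B$ with $\bar\Psi_B(C_B)\ge\frac13\max_C\bar\Psi_B(C)$, using $O(|B|)$ evaluations. Below, $\kappa$ is the current number of dense blocks, and all quantities are recomputed after every change.

\begin{algorithm}[H]
\caption{\textsc{Direction}$(f,x)$}\label{alg:direction}
Choose $\ell$; form one dense block $\{u:t_u=i/\ell\}$ of level $i/\ell$ for each $i=1,\dots,\ell$\;
\While{\rm true}{
\While{\rm some dense $B$ has $\bar\Psi_B(C_B)\ge\delta M/\kappa$ or $d(Z_B)\ge\delta M/\kappa$}{
In the first case split $B$ into $C_B$ and $B\setminus C_B$; otherwise delete $Z_B$ from $B$\;}
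Let $G(S)=\int\E f(S\mid R(\xi))\,d\nu$ and $\Theta_u=\{i\delta\mu_u:1\le i\le2/\delta\}$\;
$(T_j)_j\gets\textsc{Split}(\M',G,\ell/\delta,\Theta)$, run on the unused sparse elements\;
\lIf{$\frac1\ell\sum_jG(T_j)-\sum_{B\text{ \rm sparse}}\pi_B\int\partial_BF\,d\nu\le\delta M$}{\textbf{break}}
Multiply all $\pi_B$ by $1-\eta$; add each $T_j$ as a sparse block of weight $\eta/\ell$\;}
\Return the block vector $\y$ of the context $(1,Y^*)$, and the vector $g$ defined below\;
\end{algorithm}

\begin{lemma}\label{terminate}
The outer loop runs at most $N$ times. The algorithm makes $O_\delta(1)$ steps in total, and the deleted elements have $\mu$-weight at most $\delta M$.
\end{lemma}
\begin{proof}
At all times, $\sum_B\pi_B\one_B$ is a convex combination of vectors $\one_Y/\ell$ with $Y$ independent in $\M'$, and $\sum_B\pi_B\le1/\delta$. The dense elements have $\mu$-weight at most $\delta\ell M$. So in every context the expected value of $f$ is at most $4\ell M$, even if two sparse blocks are forced into the set.

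For the inner loop we use the potential $\int F\,d\omega\in[0,12\ell^2M]$. By Lemma~\ref{blocks}(a), a split raises it by at least $\zeta\delta M/\kappa$. By Lemma~\ref{blocks}(b), a deletion raises it by at least
\[
-\int y_B\,c(Z_B)\,d\omega\ge\zeta d(Z_B)-3\ell\mu(Z_B)\ge\tfrac12\zeta d(Z_B).
\]
Every step thus gains at least $\zeta\delta M/(2\kappa)$ and increases $\kappa$ by at most one. As the harmonic series diverges, the number of steps is bounded in terms of $\delta$, $\ell$ and the initial $\kappa$. Since $d(Z_B)\ge\Lambda_0\mu(Z_B)$, one run of the inner loop deletes $\mu$-weight at most $24\ell^2M/(\zeta\Lambda_0)=\delta M/N$.

For the outer loop we use $\Phi=\int(F/\sigma)\,d\nu\in[0,8\ell M/\delta]$. Splits do not decrease $\Phi$. The deletions of the first $N$ rounds decrease it by at most $(2/\delta)\cdot\delta M=2M$.

View the update of the sparse weights as a function of the step size $\eta$. The derivative of $\Phi$ at zero is the left side of the stopping test. The weights change at total rate at most $2/\delta$, and the second partial derivatives of $F$ have absolute value at most $8\ell M$. So the second derivative of $\Phi$ has absolute value at most $64\ell M/\delta^2$, and each update gains at least $\eta\delta M/2$. Then $N$ updates would gain at least $10\ell M/\delta>8\ell M/\delta+2M$, which is impossible. Finally, $\ell=O_\delta(1)$.
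\end{proof}

\begin{proof}[Proof of Theorem~\ref{direction}]
We have $\Mar(\y)\le t+\sum_B\pi_B\one_B\in\PP$, and the sparse blocks have total $\mu$-weight at most $N\ell M$. Together with Lemma~\ref{terminate}, this proves (a).

Let $\N'$ consist of the elements of the final dense blocks and the unused sparse elements. Let $x'$ equal $t$ on the former, $x$ on the latter, and zero outside $\N'$. Then $x'\le x$ and
\begin{equation}\label{xprime}
\langle\mu,x-x'\rangle\le4\delta M .
\end{equation}
Indeed, the omitted interval, the rounding to levels, the deleted elements and the used sparse elements each contribute at most $\delta M$. For the last group, this is because $\tau(\ell)N\ell=\delta$.

We first bound the defects of an independent set $O\subseteq\N'$.

\emph{Dense blocks.} Lemma~\ref{blocks}(b) gives $e_B\le\sum_{u\in B}c_u(\one_O-x')_u+\Psi_B(B\cap O)$. Since the inner loop has stopped, $\sum_B\bar\Psi_B(B\cap O)\le3\delta M$.

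\emph{Sparse blocks.} Take $T_j$ and $r_u\le2\mu_u$ from the last call of \textsc{Split}. Let $L=\ell/\delta$, and set $r_u=0$ outside the unused sparse elements. By Lemma~\ref{sample} and submodularity,
\[
G(O_0)-\frac1L\int\E f(R\cup O_0)\,d\nu\le\frac1L\sum_jG(O_0\cup T_j)\le\frac1L\sum_jG(T_j)+r(O_0).
\]
The integral and $\sum_jG(T_j)$ are both $O(\ell M)$, so $G(O_0)\le r(O_0)+O(\delta)M$. The stopping test and Lemma~\ref{split} give
\[
\sum_B\pi_B\int\partial_BF\,d\nu\ge\langle r,x'\rangle-2\delta M .
\]
As $\langle r,x'\rangle\le2M$, we conclude that $e_{\rm sp}\le\langle r,\one_O-x'\rangle+O(\delta)M$.

\emph{The top context.} Order the elements of $\N'$ outside the large blocks by non-increasing $x'_u$. Let $c_u^\top$ be the expected marginal of $u$ given $R=R(1,Y^\top)$ and the predecessors of $u$. Set $c_u^\top=0$ for all other elements. Submodularity gives $\E f(O_1\mid R)\ge c^\top(O)$. The ordered elements have $x'_u\le s$, and every prefix $X$ has $c^\top(X)=\E f(X\mid R)\ge-F_1(Y^\top)$. Thus $\langle c^\top,x'\rangle\ge-sF_1(Y^\top)$, and so $e_{\rm top}\le-\langle c^\top,\one_O-x'\rangle$.

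For $u\in\N'$, let $g_u^0=r_u-0.56c_u^\top$, plus $\int c_u\,d\omega_B$ if $u$ lies in a dense block $B$. Since $f(O)\le M$, Theorem~\ref{comparison} gives
\begin{equation}\label{g0}
f(O)\le\Gamma F(\y)+\langle g^0,\one_O-x'\rangle+O(\delta)M\qquad(O\subseteq\N'\text{ independent}).
\end{equation}

It remains to truncate $g^0$. We have $g_u^0\ge-d_u-\mu_u$, where $d_u=0$ for sparse $u$, and $\sum_Bd(Z_B)\le\delta M$. So raising every $g_u^0$ to at least $-(\Lambda_0+1)\mu_u$ changes $g^0$ by at most $\delta M$ in the $1$-norm. We do so, and \eqref{g0} remains valid.

Now let $g_u=\min\{g_u^0/\Gamma,\mu_u\}$ on $\N'$, and $g_u=\mu_u$ elsewhere. Then (b) holds, with $\Lambda$ the largest value of $\Lambda_0+1$ over the candidates for $\ell$. Given any independent set $O$, apply \eqref{g0} to $O'=\{u\in O\cap\N':g_u^0/\Gamma\le\mu_u\}$. Using $f(O)\le f(O')+\mu(O\setminus O')$, we get
\[
f(O)/\Gamma\le F(\y)+\langle g,\one_O-x'\rangle+O(\delta)M .
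\]
As $g\le\mu$, inequality \eqref{xprime} lets us replace $x'$ by $x$. This proves (c).

There are $O_\delta(1)$ unions of blocks. Each integral above is therefore a linear combination of $O_\delta(1)$ values of $f$, and its coefficients are integrals of explicit polynomials. So each step, and the computation of $g$, takes $O_\delta(n)$ value queries. Decomposing $\ell t$ and testing independence in $\M'$ take $O_\delta(n)$ applications of Lemma~\ref{partition}.
\end{proof}

\subsection{Rounding}
We derandomize swap rounding \cite{CVZ}. As in the rounding of \cite{BF25}, elements are detached from their blocks before their probabilities change. We then attach them to blocks again, which keeps the number of blocks constant.

\begin{theorem}\label{rounding}
Given $\y$ as in Theorem~\ref{direction}(a), one can deterministically find an independent set $S$ with $f(S)\ge F(\y)-3\delta M$. This takes $O_\delta(n)$ value queries and $O_\delta(n^3)$ independence queries.
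\end{theorem}
\begin{proof}
Let $X$ be the union of the blocks, and let $C=O_\delta(1)$ satisfy $C\ge1$ and $f(\emptyset)+\mu(X)\le CM$. Put $Q=\lceil C/\delta\rceil$.

Scan $X$ once, and delete $u$ if $f(u\mid X-u)<-Q\mu_u$ for the current $X$. Each deletion raises $f(X)$ by more than $Q\mu_u$, so the deleted $\mu$-weight is at most $CM/Q\le\delta M$. Afterwards $|f(u\mid A)|\le Q\mu_u$ for all $u\in X$ and $A\subseteq X$. Next, round all probabilities down to multiples of $1/Q$. These two operations decrease $F$ by at most $2\delta M$.

By Lemma~\ref{partition}, write the marginal vector as an average of $Q$ independent sets. Pad them to bases with dummy elements that $f$ ignores, in the matroid obtained by adding free elements and truncating to the original rank. For each $i\in\{0,\dots,Q\}$, create $Q^6$ empty \emph{spare} blocks of probability $i/Q$.

Merge the bases one at a time. To merge $I$, of weight $i/Q$, with $I'$, of weight $1/Q$, repeat the following until $I=I'$. By symmetric exchange, find $u\in I\setminus I'$ and $v\in I'\setminus I$ such that $I-u+v$ and $I'-v+u$ are bases. Make $u$ and $v$ singleton blocks, which does not decrease $F$ by Lemma~\ref{blocks}(a). The two exchanges move $(y_u,y_v)$ in opposite directions along $(1,-1)$. By submodularity $F$ is convex on this line, so one of them does not decrease $F$. Perform that one.

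Now move $u$ into the best spare block of probability $y_u$. Let $\bar y$ be the random fraction of these spare blocks that are sampled. Averaged over the choice of block, the change in $F$ is
\[
\E\bigl[(\bar y-y_u)\,f(u\mid R-u)\bigr]\ge-Q\mu_u\sqrt{\operatorname{Var}\bar y}\ge-\mu_u/Q^2 .
\]
Do the same for $v$. Each element takes part in at most one exchange per merge. Hence the total loss is at most $\mu(X)/Q\le\delta M$.

At the end, the marginal vector is the indicator of a base, and we remove its dummy elements. There are $O(Qn)$ exchanges, each using $O_\delta(1)$ value queries and $O(n)$ independence queries.
\end{proof}

\subsection{Proof of the Main Result}
We now distinguish $f$ and $\hat f$ again, and $F$ denotes the EME of $\hat f$.

\begin{proof}[Proof of Theorem~\ref{main}]
Let $\|x\|=\sum_u\mu_u|x_u|$ and $\mathcal R(x)=\sum_u\mu_ux_u\ln x_u$. For positive $x\in\PP$, Cauchy--Schwarz gives $\sum_u\mu_uh_u^2/x_u\ge\|h\|^2/M$. Thus $\mathcal R$ is $(1/M)$-strongly convex on $\PP$. Since $-a\ln a\le a\ln n+1/n$ and $\mu_u\le M$, its range on $\PP$ is at most $M(1+\ln n)$. Each function $\langle g^i,\cdot\rangle$ is $\Lambda$-Lipschitz.

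We use the standard bound for follow-the-regularized-leader \cite[Theorem~2.11]{SS}. With $\Lambda$-Lipschitz linear rewards and a $\beta$-strongly convex regularizer, the regret is at most the range of the regularizer plus $T\Lambda^2/\beta$. Let $\bar x^i$ be the exact maximizers in Algorithm~\ref{alg:main}. Then
\[
\sum_{i=1}^T\langle g^i,\one_{\OPT}-\bar x^i\rangle\le\frac{\Lambda^2}\delta M(1+\ln n)+T\delta M\le2T\delta M .
\]

We take $x^i$ to be a maximizer over the points of $\PP$ whose coordinates are multiples of $1/Q$. Rounding $\bar x^i$ down to this grid lowers the objective by at most
\[
\frac{nM}Q\Bigl(T\Lambda+\frac{\Lambda^2}\delta(1+\ln Q)\Bigr).
\]
This is at most $\delta M/2$ for a suitable $Q=\Theta_\delta(n\log n)$. Strong concavity then gives $\|x^i-\bar x^i\|\le\delta M/\Lambda$. So some round has $\langle g^i,\one_{\OPT}-x^i\rangle\le3\delta M$, and by Theorem~\ref{direction},
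\[
\max_iF(\y^i)\ge\hat f(\OPT)/\Gamma-O(\delta)M .
\]
Apply Theorem~\ref{rounding} and Lemma~\ref{smooth}, and note that $\delta M=O(1/K)f(\OPT)$. The output is independent and has value at least $(2\sqrt3-3-O(\eps))f(\OPT)$.

There are $T=O_\eps(\log n)$ rounds, each with $O_\eps(n)$ value queries. Together with Lemma~\ref{smooth} and Theorem~\ref{rounding}, this gives $O_\eps(n\log n)$ value queries.

To compute $x^i$, we maximize a separable concave function over the integer points of the polymatroid $Q\PP$. The greedy algorithm, which repeatedly makes the feasible unit increment of largest positive gain, solves this exactly \cite{FG}. A blocked coordinate stays blocked, so it uses Lemma~\ref{partition} $O(nQ)$ times, at $O(nQ)$ queries each. Over all rounds this is $O_\eps(n^4\log^3n)$ independence queries, which dominates the other steps.
\end{proof}

\section{Conclusion}
Sample spaces of constant size suffice for the ratio $2\sqrt3-3-\eps$ under a matroid constraint, and they yield a deterministic algorithm with $O_\eps(n\log n)$ value queries.

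It remains open whether a deterministic algorithm can attain $\chi-\eps$ with $O_\eps(n^c)$ queries for an absolute constant $c$. Our proof uses only points with $a_B\ge b_B$, and we do not know whether the optimal inequalities of \cite{CGL27} have proofs of this form. Two further questions are whether the factor $\log n$ can be removed, and whether the result extends to a knapsack constraint, where heavy elements are usually handled by enumeration.

\end{document}
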